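\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}

\title{Learning Non-Linear Denoisers for Multiscale Data\\ at Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Linear diffusion models generalize once the number of samples $N$ exceeds the dimension $d$. Going beyond them means finding non-Gaussian features in an unknown basis, for which efficient algorithms are believed to need about $d^2$ samples. We show that two familiar properties of images together remove this gap: a power-law spectrum, and dependence between the magnitudes of features. We consider mixtures of sub-Gaussian, sign-symmetric sources whose kurtoses dominate their pairwise energy correlations. Suppose that the features form a well-conditioned basis with power-law variances, and that the strong correlations form a connected graph of bounded degree. Then a polynomial-time algorithm recovers all $d$ features to any fixed accuracy from $N=O(d)$ samples. For tree cascades in an unknown orthonormal basis, it yields a denoiser whose test loss, averaged over noise levels, is within any fixed error of the Bayes optimum. We also prove a lower bound for low-degree polynomial estimators. For an explicit cascade in a random basis, they need $d^{2-o(1)}$ samples if the spectrum is flattened, and also if the finest scale is made independent of the others. If the dependence is cut at a scale with $m$ features, the threshold for this cascade is $d+m^2$ up to logarithms.
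\end{abstract}

\section{Introduction}

A diffusion model \cite{ho} learns a distribution on $\R^d$ by learning to remove noise from its samples. Merger and Goldt \cite{mg} asked whether the hierarchy seen in the covariance spectra of images, $\lambda_\nu\sim\nu^{-k}$, makes this easier. For linear denoisers and Gaussian data they found that hierarchy reduces overfitting, while the transition to generalization stays at $N\asymp d$. Their U-nets also changed behavior near $N\asymp d$, and departed most from the linear model in the leading eigendirections. They left the learning of higher-order statistics open.

For those statistics, linear sample complexity is surprising. In independent component analysis (ICA), $O(d)$ samples suffice in principle, but Auddy and Yuan \cite{ay} give an efficient algorithm and a low-degree lower bound at order $d^2$. The same barrier appears for a single non-Gaussian direction \cite{mw,dh,szekely}. (A nearly linear bound for ICA is stated in \cite{vx}, for a recursive Fourier method outside the low-degree class; the later works treat $d^2$ as the barrier.) Online gradient descent on a simple denoiser needs $d^3$ samples \cite{bmg}.

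Some ways around the barrier are known. A cumulant spike can be weakly recovered from nearly $d$ samples if its latent variable is correlated with that of a covariance spike \cite{bg,bmg}. A few extensive eigenvalues likewise speed up the learning of phase information \cite{rmg}. These results concern a bounded number of directions. All $d$ sources can be separated from $d\log d$ samples if the data come from several labelled environments with suitable variances \cite{bi}. Multiscale generative models \cite{guth,marchand} exploit dependence across scales, but they are given the wavelet basis.

Here we learn all $d$ features from one unlabelled data set, with the basis unknown. We use a second well-documented property of images: wavelet coefficients are nearly uncorrelated, but their magnitudes are correlated across neighboring positions and scales \cite{crouse,wsw}. Such dependence has been built into extensions of ICA \cite{topo,bj}, and it is known not to spoil the consistency of several ICA methods \cite{km}. We show that it also lowers the sample complexity. The spectrum exposes one feature, and each known feature exposes its neighbors. A single step of this kind is the mechanism of \cite{bg}, and growth from a seed is familiar from spatial coupling \cite{seed}. Our task is to take up to $d$ such steps on the same $O(d)$ samples without accumulating error.

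Our main contributions are
\begin{itemize}
\item For sources satisfying (A1)--(A3) below with a connected dependency graph, and a well-conditioned basis with any power law $k>0$, all features are recovered in polynomial time from $O(d)$ samples (Theorem~\ref{thm:features}).
\item If moreover the basis is orthonormal, and the sources have a Gaussian component and split into nearly independent bounded blocks, we obtain a nearly Bayes-optimal denoiser from $O(d)$ samples (Theorem~\ref{thm:denoiser}).
\item For a random basis, variances that are constant on shells, and sources with summable cumulants and a Gaussian component, we prove a low-degree lower bound for finding even one feature (Theorem~\ref{thm:lower}). It allows $d$ dependent non-Gaussian sources. It shows that, for low-degree estimators, neither the hierarchy nor the dependence suffices alone.
\end{itemize}
The proofs are in the appendices.

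\section{Diffusion models on multiscale data}

A sample $x$ is noised to $x_t=\sqrt{\bar\alpha}\,x+\sqrt{1-\bar\alpha}\,\xi$, with $\xi\sim\mathcal N(0,\Id)$. We label noise levels by $\gamma=\bar\alpha/(1-\bar\alpha)$. The test loss of a denoiser $\hat\xi$ is
\[
\cL_\gamma(\hat\xi)=\frac1d\,\E\,|\xi-\hat\xi(x_t)|^2,
\]
and $\cL^*_\gamma$ is its minimum over all functions.

The data are $x=As$, with $A$ invertible and unknown. The columns of $A$ are the \emph{features}. The rows $f_j$ of $A^{-1}$ are the \emph{filters}, so that $f_j\cdot x=s_j$. The covariance $\Sigma=AA^\T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and we set $\lambda_{d+1}=0$. The fourth-order statistics of the sources are collected in the matrix
\[
Q_{jj}=\E s_j^4-3,\qquad Q_{ij}=3\,\mathrm{Cov}(s_i^2,s_j^2)\quad(i\ne j).
\]
We make three assumptions, with constants $K,\theta,\Delta$ independent of $d$.
\begin{itemize}
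\item[(A1)] The law of $s$ is unchanged by flipping the sign of any coordinate, $\E s_j^2=1$, and $\E\exp((v\cdot s)^2/K^2)\le2$ for all unit vectors $v$.
\item[(A2)] $Q_{jj}-Q_{ij}\ge\theta>0$ for all $i\ne j$.
\item[(A3)] Each row of $Q$ has at most $\Delta$ off-diagonal entries of modulus above $\theta/2$.
\end{itemize}
The \emph{dependency graph} joins $i$ and $j$ when $|Q_{ij}|\ge\theta$. Some results also use
\begin{itemize}
\item[(G)] $s=s'+\eta z$ in law, with $\eta\in(0,1]$ fixed and $z\sim\mathcal N(0,\Id)$ independent of $s'$.
\end{itemize}
We call the data \emph{hierarchical} if, for some fixed $k>0$,
\begin{equation}\label{eq:hier}
A=B\diag(\sigma_j),\qquad \|B\|,\|B^{-1}\|\le K,\qquad K^{-1}\le\sigma_j^2\,j^{k}\le K .
\end{equation}
Then $\lambda_j\asymp j^{-k}$. The features need not be eigenvectors of $\Sigma$.

Two examples live on the complete binary tree with $d$ vertices. Let the $g_j$ be independent standard Gaussians. In the two-state \emph{hidden Markov tree} \cite{crouse}, $s_j=g_j\sqrt{1+\beta\chi_j}$ with $0<\beta<1$. The hidden signs $\chi_j$ are symmetric and Markov, with correlation $\rho\in(0,1)$ along edges. Here $Q_{ij}=3\beta^2\rho^{\mathrm{dist}(i,j)}$. In the \emph{edge cascade},
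\begin{equation}\label{eq:cascade}
s_j=g_j\Big(1+\beta\omega_j+\beta\sum_{e\ni j}\omega_e\Big)^{1/2},\qquad 0<\beta<\tfrac14,
\end{equation}
with independent fair signs $\omega$ on the vertices and edges. Here $Q_{jj}=3\beta^2(1+\deg j)$, $Q_{ij}=3\beta^2$ on edges, and $Q_{ij}=0$ otherwise. Both examples satisfy (A1)--(A3) and (G), with a connected dependency graph.

\section{Hierarchical spectra and non-linear learning}

\paragraph{One visible feature reveals all features connected to it.}
The variance of the data along the normalized filter $f_j/|f_j|$ is $1/|f_j|^2$. We call feature $j$ an \emph{$m$-seed} if this variance stands out from the spectrum beyond rank $m$:
\[
\lambda_{m+1}\,|f_j|^2\le c_0 .
\]
Here $c_0>0$ is a small constant that depends only on $K$ and $\theta$. Running times count arithmetic operations and eigendecompositions.

\begin{theorem}\label{thm:features}
Assume (A1)--(A3) and fix $\varepsilon>0$. There is an algorithm that, given $K,\theta,\Delta,\varepsilon,m$ and $N$ samples, returns one filter $\hat f_j$ for each $j$ in a set $\hat J$, without labels and up to sign, such that
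\[
\E_x\big(\hat f_j\cdot x-s_j\big)^2\le\varepsilon\qquad(j\in\hat J),
\]
and $\hat J$ contains every connected component of the dependency graph that contains an $m$-seed. The guarantee holds in each of the following settings.
\begin{itemize}
\item[(a)] $N\ge Cd$. The success probability is at least $1-e^{-d}$, and the running time is $e^{O(m)}\,\mathrm{poly}(N)$.
\item[(b)] $N\ge C(d+m^2\log^3d)$, and $\sum_i|Q_{ij}|\le K$ for all $j$. The success probability tends to $1$ as $d\to\infty$, and the running time is $\mathrm{poly}(N)$ for every $m$.
\end{itemize}
The constants and exponents depend only on $K,\theta,\Delta,\varepsilon$.
\end{theorem}

Under \eqref{eq:hier} we have $\lambda_j\le K^3j^{-k}$ and $|f_\nu|^2\le K^3\nu^k$. So feature $\nu$ is an $m$-seed for some $m=O(\nu)$. In particular, the first feature is a seed for a constant $m$. By (a), \emph{hierarchical data with a connected dependency graph reveal all their features in polynomial time from $O(d)$ samples}. By (b), if the rows of $Q$ are summable, a component whose leading feature has rank $\nu$ costs $O(d+\nu^2\log^3d)$ samples, however far down the spectrum it extends.

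The algorithm reweights the covariance of the whitened data by the energy of a known source $j$. The neighbors of $j$ then become outlying eigenvectors, which $O(d)$ samples can resolve. Each of them is polished by a local iteration whose final error does not depend on the error of $j$. A second-order test rejects mixtures of features.

\paragraph{The learned features give a nearly optimal denoiser.}
Once the basis is known, the denoiser can be fitted a few coordinates at a time.

\begin{theorem}\label{thm:denoiser}
Assume (A1)--(A3), (G), and \eqref{eq:hier} with $B$ orthogonal, and let the dependency graph be connected. Fix $\varepsilon>0$ and $q$. Suppose that the sources can be split into (unknown) blocks of size at most $q$, such that the Kullback--Leibler divergence of the law of $s$ from the product of its block marginals is at most $\varepsilon d$. For large $d$ and $N\ge Cd$, one can compute in polynomial time, at any noise level, a denoiser $\hat\xi_\gamma$ such that
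\[
\frac1{|I|}\int_I\Big(\E\,\cL_\gamma(\hat\xi_\gamma)-\cL^*_\gamma\Big)\,d\ln\gamma\le3\varepsilon
\]
for every interval $I$ of values of $\ln\gamma$ of length $|I|\ge1$. The expectation is over training. The constants and exponents depend only on $K,\theta,\Delta,k,\eta,q,\varepsilon$.
\end{theorem}

Both tree examples meet the block condition for every $\varepsilon$. Cutting the tree at every $h$-th level, counted from the leaves, removes $O(2^{-h}d)$ edges and leaves blocks of size below $2^h$. Each removed edge contributes at most $2\ln2$ to the divergence, since it transmits one hidden sign.

No linear denoiser achieves this. Write the standardized noisy mode $j$ as $y=as_j+\sqrt{1-a^2}\,\xi_j$. The residual $r=\xi_j-\sqrt{1-a^2}\,y$ of the best linear denoiser satisfies $\E[ry^3]=-\sqrt{1-a^2}\,a^4Q_{jj}$. This mode therefore adds at least $(1-a^2)a^8Q_{jj}^2/(d\,\E y^6)$ to the excess loss. In both examples the excess is of order one when $\gamma\asymp1/\lambda_d$, even with infinitely many samples.

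\section{Comparison with flat spectra and independent scales}

\paragraph{Without a seed, low-degree estimators find no feature.}
Let $x=\sum_j\sigma_js_ju_j$, where $(u_j)$ is a Haar-distributed orthonormal basis. Partition the indices into \emph{shells} on which $\sigma_j$ is constant, as for the levels of a wavelet basis. The features of a shell $S$ are encoded, without labels or signs, in
\[
\Theta_S=\sum_{j\in S}u_j^{\otimes4},\qquad\|\Theta_S\|^2=|S| .
\]
Let $\bar\Theta_S$ be the mean of $\Theta_S$ given the subspace spanned by the shell.

\begin{theorem}\label{thm:lower}
Let $J$ be a union of shells, each of size at least $m$. Suppose that $(s_j)_{j\in J}$ is independent of the other sources and satisfies (A1) and (G). Suppose also that, for some $\Lambda\ge1$, its joint cumulants satisfy
\begin{equation}\label{eq:cum}
\max_{i\in J}\sum_{j_2,\dots,j_r\in J}|\kappa(s_i,s_{j_2},\dots,s_{j_r})|\le(\Lambda r)^{\Lambda r}\qquad(r\ge4).
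\end{equation}
There is $C=C(\Lambda,\eta)$ with the following property. Let $D\ge2$ and $\varrho:=ND^C/m^2\le1/2$. Then for every shell $S\subseteq J$ and every tensor-valued polynomial $F$ of degree at most $D$ in the $N$ samples,
\begin{equation}\label{eq:ld}
\E\langle F,\Theta_S-\bar\Theta_S\rangle\le3\sqrt\varrho\;\big(\E\|F\|^2\big)^{1/2}.
\end{equation}
The coefficients of $F$ may depend arbitrarily on the subspaces of all shells, and on the features and sources outside $J$.
\end{theorem}

Since $\|\bar\Theta_S\|^2\le3$, the theorem gives $\E\|F-\Theta_S\|^2\ge|S|-3-9\varrho$. The zero estimator has error $|S|$. The theorem also rules out finding a single feature. Let $\hat u$ be a vector-valued polynomial of degree at most $D/4$ with $\E|\hat u|^8\le1$. Taking $F=\hat u^{\otimes4}$ gives
\[
\E\sum_{j\in S}(\hat u\cdot u_j)^4\le\frac3m+3\sqrt\varrho .
\]

\paragraph{The cost is set by the coarsest scale that the dependence reaches.}
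Consider the edge cascade with variance $2^{-k\ell}$ at level $\ell$. Its cumulant generating function is
\[
\frac{|\tau|^2}2+\sum_j\ln\cosh\frac{\beta\tau_j^2}2+\sum_{\text{edges }ij}\ln\cosh\frac{\beta(\tau_i^2+\tau_j^2)}2 .
\]
Each variable appears in at most four of the $\ln\cosh$ terms, so \eqref{eq:cum} holds. All assumptions other than connectedness survive the deletion of edges. Theorems~\ref{thm:features} and \ref{thm:lower} give the following sample sizes for recovering all features.

\begin{center}
\begin{tabular}{lll}
\toprule
Edge cascade & Polynomial time suffices at & Degree $D$ fails below\\
\midrule
$k>0$, full tree & $O(d)$ & \\
$k>0$, cut above the level with $m$ vertices & $O(d+m^2\log^3d)$ & $m^2/D^{O(1)}$\\
$k>0$, leaves cut off & $O(d^2\log^3d)$ & $d^2/D^{O(1)}$\\
$k=0$, full tree & $O(d^2\log^3d)$ & $d^2/D^{O(1)}$\\
\bottomrule
\end{tabular}
\end{center}

In every row, order $d$ is necessary for any algorithm. To see this, project the samples onto the largest shell, which has dimension at least $d/2$. The squared projections of its features onto the span of these samples sum to at most $N$. Given the data, the remaining part of each feature points in a uniformly random direction orthogonal to that span. So most features cannot be recovered when $N/d$ is small.

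\section{Discussion}

For linear denoisers, the hierarchy of the spectrum changes the size of the generalization error but not the location of the transition \cite{mg}. For non-Gaussian structure it changes the exponent. The same sources that are learned from $O(d)$ samples at any fixed $k>0$ require $d^{2-o(1)}$ samples at $k=0$, for estimators of degree $d^{o(1)}$. The spectrum is needed only to start the process, after which the dependence carries it from the leading features to the finest ones.

The results have limits. Our denoiser is fitted by an explicit procedure, and we do not show that gradient descent on a U-net finds it. The running time is polynomial for fixed parameters, but its constants grow rapidly with $\Delta$ and $1/k$. Theorem~\ref{thm:lower} concerns low-degree polynomials and is only evidence about other algorithms; lattice methods, for example, beat such bounds on discrete sources \cite{dk}. Our own search is not a low-degree polynomial, and the theorem addresses the step it cannot skip, which is finding a first feature. Finally, the lower bound needs equal variances within shells.

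The mechanism suggests an experiment. One could make the scales of an image data set independent while keeping its spectrum and the law of each scale. If trained networks use the mechanism, they should then need many more samples to learn fine-scale features.

\appendix
\numberwithin{equation}{section}

\section{Growing the set of features: proof of Theorem~\ref{thm:features}(a)}\label{app:grow}

\subsection{The reweighted covariance}

Let $L\ge\theta$ be a bound on all $|Q_{ij}|$ that depends only on $K$ and $\theta$. For a unit vector $v$ put $p=(v_i^2)_i$. Sign symmetry gives
\begin{equation}\label{eq:M}
M(v):=\E\big[(v\cdot s)^2ss^\T\big]-\Id-2vv^\T=\tfrac13\diag(Qp)+\tfrac23\diag(v)\,Q\diag(v).
\end{equation}
Hence $M(v)v=\diag(Qp)v$ and $\|M(v)-M(v')\|\le2L|v-v'|$. The matrix $M(e_j)$ is diagonal, with entry $Q_{jj}$ at position $j$ and $Q_{ij}/3$ at position $i\ne j$.

Let $\Sigma_0=\frac1N\sum_nx_nx_n^\T$ and $y_n=\Sigma_0^{-1/2}x_n$. The algorithm uses
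\[
\hat M(v)=\frac1N\sum_n\varphi_R(v\cdot y_n)\,y_ny_n^\T-\Id-2vv^\T,\qquad\varphi_R(a)=\min(a^2,R).
\]
Put $S_0=\frac1N\sum_ns_ns_n^\T$, where $s_n$ is the source vector of sample $n$. Then $\Sigma_0^{-1/2}A=OS_0^{-1/2}$ for an orthogonal matrix $O$. For the analysis we rotate the whitened space by $O^\T$, so that $y_n=S_0^{-1/2}s_n$.

\begin{lemma}\label{lem:unif}
For every $\delta>0$ there are $R$ and $C$, depending only on $K$ and $\delta$, such that for $N\ge Cd$, with probability at least $1-e^{-d}$,
\[
\|S_0-\Id\|\le\delta,\qquad\sup_{|v|=1}\|\hat M(v)-M(v)\|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $v,w$ range over the ball of radius $2$. By (A1), we can choose $R$ so that $\E\varphi_R(v\cdot s)(w\cdot s)^2$ is uniformly within $\delta/10$ of $\E(v\cdot s)^2(w\cdot s)^2$. For $R'>0$ define
\[
F_1(v,w)=\frac1N\sum_n\varphi_R(v\cdot s_n)\varphi_{R'}(w\cdot s_n),\qquad F_2(w)=\frac RN\sum_n\big((w\cdot s_n)^2-R'\big)_+ .
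\]
The average of $\varphi_R(v\cdot s_n)(w\cdot s_n)^2$ lies between $F_1$ and $F_1+F_2$. Choose $R'$ so that $\E F_2\le\delta/10$ uniformly.

The standard sub-Gaussian covariance bound makes $\|S_0-\Id\|$ smaller than any given constant, with probability $1-e^{-2d}$, once $N/d$ is large. When $\|S_0\|\le2$, Cauchy--Schwarz shows that $F_1$ and $F_2$ are Lipschitz with constants depending only on $R,R'$. So are their means. Their summands are sub-exponential. Bernstein's inequality on a net of constant mesh, which has $e^{O(d)}$ points, shows that both are uniformly within $\delta/10$ of their means, with probability $1-e^{O(d)-cN}$.

Finally, $v\cdot y_n=(S_0^{-1/2}v)\cdot s_n$, and $\E(v\cdot s)^2(w\cdot s)^2$ is Lipschitz on the ball. So whitening adds an error $O(\|S_0-\Id\|)$.
\end{proof}

From now on we work on this event, with $\delta$ small in terms of $K,\theta,\varepsilon$. The rest of the argument is deterministic, which is why the samples can be reused. The constants $\rho_0,C_1,C_2,C_3$ below depend only on $L$ and $\theta$.

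\subsection{Polishing, testing and expanding}

To \emph{polish} a unit vector, apply $\lceil C_1\ln(1/\delta)\rceil$ times the shifted power step \cite{kolda}
\[
v\mapsto\frac{\hat M(v)v+2Lv}{|\hat M(v)v+2Lv|}.
\]

\begin{lemma}\label{lem:polish}
There are $\rho_0,C_1>0$ such that polishing maps any unit vector within $\rho_0$ of $\pm e_j$ to one within $C_1\delta$ of $\pm e_j$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{1-p_j}/|v_j|$ and suppose $t^2\le\theta/(8L)$. Then $|(Qp)_i-Q_{ij}|\le2L(1-p_j)\le\theta/4$ for every $i$. Up to an error of norm $\delta$, the unnormalized step multiplies $v_i$ by $a_i=2L+(Qp)_i\in[L,3L]$. By (A2), $a_i\le a_j-\theta/2$ for $i\ne j$. The new value of $t$ is therefore at most $(1-\theta/(6L))\,t+O(\delta)$. For small $\delta$ the condition on $t$ is preserved, and iterating proves the claim.
\end{proof}

Put $\hat\kappa=v^\T\hat M(v)v$. We \emph{accept} a unit vector $v$ if
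\begin{equation}\label{eq:test}
|\hat M(v)v-\hat\kappa v|\le C_2\delta\quad\text{and}\quad w^\T\big(3\hat M(v)-\hat\kappa\big)w\le-\tfrac\theta2|w|^2\ \text{ for all }w\perp v .
\end{equation}

\begin{lemma}\label{lem:test}
For suitable $C_2,C_3$, every unit vector within $C_1\delta$ of some $\pm e_j$ is accepted, and every accepted vector is within $C_3\sqrt\delta$ of some $\pm e_j$.
\end{lemma}

\begin{proof}
We have $M(e_j)e_j=Q_{jj}e_j$. On $e_j^\perp$, the eigenvalues of $3M(e_j)-Q_{jj}$ are $Q_{ij}-Q_{jj}\le-\theta$. The first claim follows from the Lipschitz bound on $M$.

Now let $v$ be accepted, and put $\kappa=p^\T Qp$ and $r_i=(Qp)_i-\kappa$. The first condition in \eqref{eq:test} gives $\sum_ip_ir_i^2=O(\delta^2)$, so $\sum_ip_i|r_i|=O(\delta)$. The second gives $w^\T(3M(v)-\kappa)w\le-\frac\theta4|w|^2$ for $w\perp v$. Apply this to the vectors $w^l=v_l(e_l-v_lv)$ and sum over $l$. These vectors satisfy
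\[
\sum_l|w^l|^2=1-\sum_lp_l^2,\qquad\sum_l(w^l_i)^2\le2p_i,\qquad\diag(v)w^l=p_l(e_l-p).
\]
By \eqref{eq:M},
\[
-\frac\theta4\Big(1-\sum_lp_l^2\Big)\ge\sum_ir_i\sum_l(w_i^l)^2+2\sum_lp_l^2\big(Q_{ll}-(Qp)_l-r_l\big).
\]
By (A2), $Q_{ll}\ge(Qp)_l$. So the right side is at least $-4\sum_ip_i|r_i|=-O(\delta)$. Hence $\max_lp_l\ge\sum_lp_l^2\ge1-O(\delta)$.
\end{proof}

Let $V(v)$ be the span of the eigenvectors of $\hat M(v)$ whose eigenvalues have modulus at least $\theta/4$.

\begin{lemma}\label{lem:expand}
If $v$ is within $C_3\sqrt\delta$ of $\pm e_j$, then $\dim V(v)\le\Delta+1$, and $\mathrm{dist}(e_i,V(v))=O(\sqrt\delta)$ for every neighbor $i$ of $j$.
\end{lemma}

\begin{proof}
We have $\|\hat M(v)-M(e_j)\|=O(\sqrt\delta)$. By (A3), $M(e_j)$ has at most $\Delta+1$ eigenvalues of modulus above $\theta/6$, so Weyl's inequality bounds the dimension. For a neighbor $i$, we have $|(\hat M(v)-Q_{ij}/3)e_i|=O(\sqrt\delta)$. The number $Q_{ij}/3$ is at distance at least $\theta/12$ from the eigenvalues of $\hat M(v)$ on $V(v)^\perp$. This bounds the distance.
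\end{proof}

\subsection{The search}

Keep a queue of subspaces, starting with the span $V_0$ of the $m$ leading eigenvectors of $\Sigma_0$. For each subspace in the queue, polish every point of a $\rho_0/2$-net of its unit sphere. Store a result $v$ if it is accepted and has overlap at most $1/2$ in modulus with every stored vector. In that case, add $V(v)$ to the queue. When the queue is empty, return the filters $\Sigma_0^{-1/2}v$ for all stored $v$.

By Lemma~\ref{lem:test}, the stored vectors lie within $C_3\sqrt\delta$ of distinct features $\pm e_j$. So at most $d$ are stored, and the nets have $e^{O(m)}+d\,e^{O(\Delta)}$ points in total. Each filter has error $|S_0^{-1/2}v\mp e_j|^2=O(\delta)\le\varepsilon$.

If $e_j$ is within $\rho_0/4$ of a queued subspace, some net point is within $\rho_0$ of $e_j$. Lemmas~\ref{lem:polish} and \ref{lem:test} then show that feature $j$ is stored, at that point or earlier. By Lemma~\ref{lem:expand}, the set of stored features is thus closed under taking neighbors.

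It remains to show that every $m$-seed $j$ is stored. In the rotated coordinates, $\Sigma_0^{1/2}f_j$ equals $S_0^{1/2}e_j$, which is within $\delta$ of $e_j$. Since $\Sigma_0\preceq(1+\delta)\Sigma$, its squared distance from $V_0$ is at most $(1+\delta)\lambda_{m+1}|f_j|^2$. Therefore
\begin{equation}\label{eq:seed}
\mathrm{dist}(e_j,V_0)\le\sqrt{2c_0}+\delta,
\end{equation}
which is below $\rho_0/4$ for small $c_0$ and $\delta$. \qed

\section{Seeds of high rank: proof of Theorem~\ref{thm:features}(b)}

If $m\le\log d$, part (a) applies. Otherwise we replace $V_0$ in the queue by polynomially many subspaces of dimension $\Delta+1$, such that every seed is within $\rho_0/4$ of one of them. We combine a spectral truncation with a random contraction, as in \cite{mss,ss}. We may assume $N\le d^3$.

We use the following inequality \cite{tropp}. For independent centered symmetric matrices $X_i$ of size at most $d^2$,
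\begin{equation}\label{eq:tropp}
\E\Big\|\sum_iX_i\Big\|\le C\sqrt{\log d}\,\Big\|\sum_i\E X_i^2\Big\|^{1/2}+C\log d\,\Big(\E\max_i\|X_i\|^2\Big)^{1/2}.
\end{equation}
For a Gaussian series $\sum_ig_iA_i$ with fixed symmetric $A_i$, the first term alone is an upper bound.

\paragraph{The cumulant operator.}
Use a third of the samples for Appendix~\ref{app:grow}, and condition on them. Let the rows of $P\in\R^{m\times d}$ be an orthonormal basis of $V_0$. A fresh sample, whitened and projected, is $y=PS_0^{-1/2}s$. For two independent copies $y,y'$ put
\[
Y=yy^\T-y'y'^\T,\qquad Y'=yy'^\T+y'y^\T .
\]
The random operator $G\mapsto\frac12(\langle G,Y\rangle Y-\langle G,Y'\rangle Y')$ acts on symmetric $m\times m$ matrices. Its mean $\cM$ is the fourth cumulant tensor of $y$. Let $\hat\cM$ and $\hat\cM'$ be its empirical means over the two remaining thirds of the data.

The bound on the rows of $Q$ has two consequences. First,
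\begin{equation}\label{eq:quad}
\E\langle G,Y\rangle^2+\E\langle G,Y'\rangle^2\le C\|G\|_F^2 .
\end{equation}
Second, the cumulant tensor of $s$ contracted with one vector $v$ has squared Frobenius norm at most $C\sum_{ij}v_i^2Q_{ij}^2\le C|v|^2$. So for an orthonormal basis $(G_a)$ of symmetric matrices,
\begin{equation}\label{eq:row}
\sum_a|\cM(G_a)v|^2\le C|v|^2,\qquad\text{and hence}\qquad\|\cM\|_{\mathrm{HS}}^2\le Cm .
\end{equation}
Since $m\ge\log d$, the events $|y|^2>Cm$ and $(w\cdot y)^2>C\log d$, for a fixed unit $w$, have probability at most $d^{-100}$ and sub-exponential tails. They are negligible in the moment bounds below.

\paragraph{Truncation.}
Fix a small constant $\tau>0$. We have $\|Y\|_F^2,\|Y'\|_F^2\le Cm^2$ outside these events. With \eqref{eq:quad} and \eqref{eq:tropp}, this gives
\[
\E\|\hat\cM-\cM\|\le C\sqrt{\frac{m^2\log d}N}+C\,\frac{m^2\log d}N=o(1).
\]
So with probability $1-o(1)$, both $\hat\cM$ and $\hat\cM'$ are within $\tau$ of $\cM$. Let $\Pi$ project onto the eigenvectors of $\hat\cM$ with eigenvalues of modulus at least $2\tau$. Then $\|\cM-\hat\cM'\Pi\|\le4\tau$, and $\Pi$ has rank at most $Cm/\tau^2$ by \eqref{eq:row}.

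\paragraph{Random contraction.}
Let $G_0$ be a standard Gaussian vector in the space of symmetric matrices. Put $G=\Pi G_0$ and $H=\hat\cM'(G)$. By \eqref{eq:row}, the Gaussian series $\cM(G)$ has expected norm at most $C\sqrt{\log d}$.

To bound $(\hat\cM'-\cM)(G)$, apply \eqref{eq:tropp} conditionally on $G$. Both $Y^2$ and $Y'^2$ are at most $2(|y|^2+|y'|^2)(yy^\T+y'y'^\T)$. With \eqref{eq:quad}, each summand therefore has matrix variance at most $Cm\log d\,\|G\|_F^2$, and $\E\|G\|_F^2\le Cm/\tau^2$. Given the samples, $\langle G,Y\rangle$ is Gaussian with variance at most $\|Y\|_F^2$, and likewise for $Y'$. So the largest summand has mean square at most $Cm^4\log d$. Thus
\[
\E\|(\hat\cM'-\cM)(G)\|\le C\,\frac{m\log d}{\tau\sqrt N}+C\,\frac{m^2\log^{3/2}d}N=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ the samples satisfy $\E_{G_0}\|H\|\le C\sqrt{\log d}$. Fix such samples.

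Let $j$ be a seed and $b=Pe_j/|Pe_j|$. Write $G_0=g\,bb^\T+G_\perp$, with $g\sim\mathcal N(0,1)$ independent of $G_\perp$. By Jensen's and Markov's inequalities, $\|\hat\cM'\Pi G_\perp\|\le2C\sqrt{\log d}$ with probability at least $1/2$. Independently, $g\ge(2C/\tau)\sqrt{\log d}$ with probability at least $d^{-C'}$. When both events occur, $\|H/g-\cM(bb^\T)\|\le5\tau$. By \eqref{eq:seed} and \eqref{eq:M},
\[
\|H/g-PM(e_j)P^\T\|\le5\tau+O(\sqrt{c_0}+\delta).
\]
The matrix $PM(e_j)P^\T$ has at most $\Delta+1$ eigenvalues of modulus above $\theta/6$. It maps $b$ to $Q_{jj}b+O(\sqrt{c_0}+\delta)$. Moreover, $Q_{jj}\ge\theta-K/(d-1)\ge\theta/2$ by (A2) and the row bound. So for small $\tau,c_0,\delta$, the $\Delta+1$ eigenvectors of $H$ with eigenvalues of largest modulus span a subspace of $V_0$ within $\rho_0/4$ of $e_j$. We queue this subspace for each of $d^{C'+1}$ independent draws of $G_0$. All seeds are then covered with probability at least $1-de^{-d/2}$. \qed

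\section{Fitting the denoiser: proof of Theorem~\ref{thm:denoiser}}

Write $U=B$ and $\Gamma=\bar\alpha\Sigma+(1-\bar\alpha)\Id$. The standardized noisy coordinates $y=U^\T\Gamma^{-1/2}x_t$ have the form $y_j=a_js_j+\sqrt{1-a_j^2}\,\zeta_j$, where $\zeta=U^\T\xi$. Let $b(j)$ be the block containing $j$, and let $\cL^{\mathrm{bl}}_\gamma$ be the loss of the denoiser with coordinates $\psi_j=\E[\zeta_j\,|\,y_{b(j)}]$.

\paragraph{The block denoiser is nearly optimal.}
The I-MMSE identity \cite{gsv} states that $dI(x;x_t)/d\ln\gamma=d\,\cL^*_\gamma/2$. Apply it to the whole vector and to each block. The sum of the block informations minus the full information is the divergence of the law of $y$ from the product of its block marginals. By data processing, this is at most $\varepsilon d$. Hence
\begin{equation}\label{eq:block}
\int_{-\infty}^\infty\big(\cL^{\mathrm{bl}}_\gamma-\cL^*_\gamma\big)\,d\ln\gamma\le2\varepsilon,
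\end{equation}
and the integrand is non-negative. It remains to achieve $\E\cL_\gamma(\hat\xi_\gamma)\le\cL_\gamma^{\mathrm{bl}}+\varepsilon$ at every noise level.

\paragraph{A finite family of non-linearities suffices.}
By (G), $y_{b(j)}$ is a centered vector of bounded variance plus independent $\mathcal N(0,\eta^2\Id)$ noise. Its density $\pi$ therefore has bounded derivatives of each order and is bounded below on each ball, uniformly in $j$ and $\gamma$. Since $\psi_j=-\sqrt{1-a_j^2}\,\partial_j\ln\pi$, the $\psi_j$ are uniformly bounded and Lipschitz on each ball. Also $\E\psi_j^4\le3$. Cutting off outside a large ball and applying Arzel\`a--Ascoli gives a finite family $\mathcal F$ of bounded Lipschitz functions of at most $q$ variables, depending only on $\eta,q,\varepsilon$. For each $j$ and $\gamma$, some $\phi_j\in\mathcal F$ satisfies $\E(\psi_j-\phi_j(y_{b(j)}))^2\le\varepsilon/4$.

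\paragraph{The learned coordinates are accurate.}
For positive definite matrices with $(1-\delta)Y\preceq X\preceq(1+\delta)Y$ and $\delta\le1/2$,
\begin{equation}\label{eq:sqrt}
\|X^{-1/2}Y^{1/2}-\Id\|_F\le\|X^{-1/2}(X-Y)Y^{-1/2}\|_F\le2\delta\sqrt d .
\end{equation}
To see the first inequality, take matrix elements between eigenvectors of $X$ and eigenvectors of $Y$, and use $|r-1|\le|r-1/r|$ for $r>0$.

Run Appendix~\ref{app:grow} on half of the samples, with a constant $m$. Up to order and signs, the stored vectors are within $O(\sqrt\delta)$ of the columns of $\Sigma_0^{-1/2}A=\Sigma_0^{-1/2}\Sigma^{1/2}U$. The signs can be absorbed in $U$ by (A1). Let $\hat U$ be the orthogonal matrix nearest to the matrix of stored vectors. By \eqref{eq:sqrt}, $\|\hat U-U\|_F^2=O(\delta d)$. Put
\[
\hat\Gamma=\bar\alpha\Sigma_0+(1-\bar\alpha)\Id,\qquad\hat y=\hat U^\T\hat\Gamma^{-1/2}x_t,\qquad\hat\zeta=\hat U^\T\xi .
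\]
Applying \eqref{eq:sqrt} to $\hat\Gamma$ and $\Gamma$ gives $\E|\hat y-y|^2+\E|\hat\zeta-\zeta|^2=O(\delta d)$. The $\phi_j$ are Lipschitz, and each coordinate enters at most $q$ of them. So for small $\delta$,
\[
\frac1d\sum_j\E\big(\hat\zeta_j-\phi_j(\hat y_{b(j)})\big)^2\le\cL^{\mathrm{bl}}_\gamma+\frac\varepsilon2 .
\]

\paragraph{The fit.}
Noise the other half of the samples. For each $j$, minimize the empirical mean of $(\hat\zeta_j-\phi(\hat y_b))^2$ over $\phi\in\mathcal F$ and tuples $b$ of at most $q$ indices. Let $\hat\xi_\gamma$ be $\hat U$ applied to the vector of minimizers. There are $O(d^{q+1})$ empirical losses, each with sub-exponential summands. Their largest deviation has expectation $O(\sqrt{\log d/N})=o(1)$. If the search does not return $d$ vectors, we output $0$. The loss is always bounded, so the failure event of Lemma~\ref{lem:unif} contributes $O(e^{-d})$. Together with \eqref{eq:block}, this proves the theorem. \qed

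\section{Loop equations for the low-degree bound: proof of Theorem~\ref{thm:lower}}

Condition on all the side information. It suffices to prove \eqref{eq:ld} conditionally, by Cauchy--Schwarz. After a known linear change of variables, the remaining data are $Us_n$, $n=1,\dots,N$. Here $s_n$ is indexed by $J$, and $U=(u_j)_{j\in J}$ is block diagonal, with an independent Haar block for each shell. Let $P_S$ denote the projection onto shell $S$.

\subsection{Reduction to a generating function}

We use Theorem 2.2 of Schramm and Wein \cite{sw}. Suppose that one observes $X+Z$, where $Z$ is standard Gaussian and independent of $(X,\vartheta)$, $\vartheta$ is scalar, and all moments are finite. Then every polynomial $F$ of degree at most $D$ satisfies
\[
(\E F\vartheta)^2\le\E F^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},\qquad\text{where}\qquad\sum_\alpha\kappa_\alpha\frac{t^\alpha}{\alpha!}=\frac{\E\,\vartheta e^{t\cdot X}}{\E\,e^{t\cdot X}}
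\]
as formal power series. By (G), our data divided by $\eta$ have this form, with $X_n=Us'_n/\eta$.

Let $\Psi$ be the cumulant generating function of $s$ without its quadratic term. By sign symmetry it starts at order four. For formal vector variables $t_1,\dots,t_N$, define
\[
H=\sum_n\Psi(U^\T t_n),\qquad\langle G\rangle=\frac{\E_U\,Ge^H}{\E_U\,e^H}.
\]
The quadratic term does not depend on $U$, so it cancels from the ratio above. The generating function for the target $\Theta_S$ is therefore $\langle\Theta_S\rangle$, evaluated at $t/\eta$. Centering removes its constant term. Let $\langle\cdot\rangle_\ell$ denote the part of degree $\ell$ in $t$.

For a polynomial $\sum_\alpha c_\alpha t^\alpha$, the sum $\sum_\alpha\alpha!\,c_\alpha^2$ is its mean squared modulus at a standard complex Gaussian $t$. We can sum over the entries of $\Theta_S$ by contracting it with four more independent complex Gaussian vectors $a_1,\dots,a_4$. By Cauchy--Schwarz over the entries, it is enough to show that
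\begin{equation}\label{eq:goal}
\sum_{\ell=1}^D\eta^{-2\ell}\;\E_{t,a}\Big|\sum_{j\in S}\Big\langle\prod_{b=1}^4u_j\cdot a_b\Big\rangle_{\!\ell}\Big|^2\le9\varrho .
\end{equation}

\subsection{Expansion in diagrams}

A \emph{leg} $(a,i)$ consists of a vector variable $a$ and an index $i$, and stands for the factor $u_i\cdot a$. For $h$ legs, put $W=\langle\prod_{b=1}^hu_{i_b}\cdot a_b\rangle$.

A \emph{diagram} of type $(h,\ell)$ has $h$ external legs, which carry $a_1,\dots,a_h$. It also has $\ell$ internal legs, grouped into vertices of at least four legs each. All legs are paired into edges, and each edge is assigned a shell. The edge at external leg $b$ must be assigned the shell of $i_b$. To evaluate a diagram, let the legs of each vertex $v$ carry $t_{n_v}$. Multiply the factors $a^\T P_{S'}a'/|S'|$ over the edges, where $a,a'$ are the vectors at the two ends and $S'$ is the shell. Then sum over all $n_v\in\{1,\dots,N\}$.

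\begin{lemma}\label{lem:mass}
Let $D'=D+4\le m/2$ and $Z=4(\Lambda D')^\Lambda$. If $h+\ell\le D'$, then $W_\ell$ is a linear combination of diagrams of type $(h,\ell)$ whose coefficients have absolute sum at most $Z^{h+2\ell}$.
\end{lemma}

\begin{proof}
We integrate by parts on the orthogonal group, as in the theory of matrix integrals \cite{cgm}. Let $h\ge1$ and $i=i_1$, and let $S'$ be the shell of $i$. For $j\in S'\setminus\{i\}$, let $\partial^j$ be the infinitesimal rotation with $\partial^ju_j=u_i$ and $\partial^ju_i=-u_j$. Haar invariance gives
\[
\sum_{j\in S'\setminus\{i\}}\E_U\,\partial^j\Big[(u_j\cdot a_1)\prod_{b\ge2}(u_{i_b}\cdot a_b)\;e^H\Big]=0 .
\]
Differentiating the first factor gives $(|S'|-1)W$, after division by $\E_Ue^H$. Any other factor $u_l\cdot a$, including those inside $H$, contributes only if $l\in S'$. In that case
\[
\sum_{j\in S'\setminus\{i\}}(u_j\cdot a_1)\,\partial^j(u_l\cdot a)=(u_l\cdot a_1)(u_i\cdot a)-\mathbf 1_{l=i}\;a_1^\T P_{S'}a .
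\]
Write $\partial_l\Psi(\tau)=\sum_{r\ge4}\sum_{j_2,\dots,j_r}c_{lj_2\dots j_r}\tau_{j_2}\cdots\tau_{j_r}$. The coefficient $c_{lj_2\dots j_r}$ is the joint cumulant divided by $(r-1)!$. We obtain
\begin{align}
(|S'|-1)W+\sum_{b\ge2:\,i_b\in S'}W^{1\leftrightarrow b}
={}&\sum_{b\ge2:\,i_b=i}(a_1^\T P_{S'}a_b)\,W^{\setminus1,b}\nonumber\\
&+\sum_{n,r}\sum_{j_2,\dots,j_r}c_{ij_2\dots j_r}\,(a_1^\T P_{S'}t_n)\,W'\label{eq:loop}\\
&-\sum_{n,r}\sum_{l\in S'}\sum_{j_2,\dots,j_r}c_{lj_2\dots j_r}\,W''.\nonumber
\end{align}
Here $W^{1\leftrightarrow b}$ has the indices $i_1$ and $i_b$ exchanged, and $W^{\setminus1,b}$ has legs $1$ and $b$ removed. In $W'$, leg $1$ is replaced by the legs $(t_n,j_2),\dots,(t_n,j_r)$. In $W''$, it is replaced by these together with $(a_1,l)$ and $(t_n,i)$. Every external vector stays in its shell, and each sum over $n$ creates a vertex with $r$ legs.

Take the part of degree $\ell$ in $t$. Let $w(h,\ell)$ be the smallest absolute coefficient sum that works for all choices of indices. Since $\langle1\rangle=1$, we have $w(0,0)=1$ and $w(0,\ell)=0$ for $\ell>0$. As the indices range over their permutations within shells, \eqref{eq:loop} is a diagonally dominant linear system. Its inverse has absolute row sums at most $1/(|S'|-h)\le2/|S'|$. Each of the three terms on the right supplies one factor $|S'|$: the first two from the normalization of the new edge, and the third from the sum over $l$. By \eqref{eq:cum},
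\[
w(h,\ell)\le2\Big[(h-1)\,w(h-2,\ell)+\sum_{r=4}^\ell(\Lambda r)^{\Lambda r}\big(w(h+r-2,\ell-r)+w(h+r,\ell-r)\big)\Big].
\]
On the right, $h+\ell$ never increases. The quantity $h+2\ell$ drops by $2$, $r+2$ and $r$ in the three terms. Induction on $h+2\ell$ gives the claim, because $2\big[D'Z^{-2}+2\sum_{r\ge4}4^{-r}\big]\le1$.
\end{proof}

\subsection{The size of a diagram}

\begin{lemma}\label{lem:diagram}
A diagram of type $(4,\ell)$ whose external legs lie in shell $S$ has mean squared modulus at most $(\ell+4)!\,|S|^{-2}(N/m^2)^{\ell/4}$.
\end{lemma}

\begin{proof}
By the complex Wick formula, the mean square is a sum over bijections between the $\ell+4$ legs of the diagram and those of its conjugate, in which matched legs carry the same vector. For a fixed bijection, the sample indices of the diagram determine those of its conjugate. There are at most $\ell/4$ vertices, hence at most $N^{\ell/4}$ choices of indices.

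The edges of the two copies then close into loops. A loop vanishes unless all its edges are assigned the same shell $S'$. If it has $2e$ edges, its value is $|S'|^{1-2e}\le|S'|^{-e}$. The product over loops is therefore at most the product of $1/|S'|$ over the $\ell/2+2$ edges of one copy. At least two of these edges touch external legs and are assigned $S$. The other shells have size at least $m$. So the product is at most $|S|^{-2}m^{-\ell/2}$.
\end{proof}

For $C$ large, $\varrho\le1/2$ implies $D+4\le m/2$. The terms of \eqref{eq:goal} with $\ell<4$ vanish, because $H$ starts at order four. For $\ell\ge4$, the sum over $j\in S$ is a combination of diagrams with absolute coefficient sum at most $|S|Z^{4+2\ell}$, by Lemma~\ref{lem:mass}. By Lemma~\ref{lem:diagram} and the triangle inequality, the $\ell$-th term is at most
\[
\eta^{-2\ell}Z^{8+4\ell}(\ell+4)!\,\Big(\frac N{m^2}\Big)^{\ell/4}\le\varrho^{\ell/4},
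\]
once $C=C(\Lambda,\eta)$ is large enough. Since $\sum_{\ell\ge4}\varrho^{\ell/4}\le7\varrho$ for $\varrho\le1/2$, this proves \eqref{eq:goal}.

The consequences stated after the theorem follow from $\|\bar\Theta_S\|^2=3|S|/(|S|+2)$ and $\langle v^{\otimes4},\bar\Theta_S\rangle=3|P_Sv|^4/(|S|+2)$. \qed

\end{document}
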